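# CONVERGENCE ORDERS FOR MINIMIZATION ALONG THE CONJUGATE DIRECTIONS OF THE HESSIAN

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick's modified Newton method minimizes exactly along each of the $n\ge2$ eigenvectors of the current Hessian in turn. We find its order of convergence at a minimizer with positive definite Hessian, and that of every variant whose conjugate directions are a fixed analytic function of the Hessian. Each such procedure has one of $n$ explicit orders, all greater than two. The order is guaranteed locally when the Hessian is Lipschitz. It is exact from almost every nearby starting point when the objective is analytic and has generic second and third derivatives at the minimizer. Eigenvectors, taken in a fixed sequence and with distinct eigenvalues, give the lowest of the $n$ orders. Cholesky directions taken in reverse give the highest. In two variables these are $1+\sqrt2$ and $3$.

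## 1. Introduction

The last algorithm in [McCormick, 1980] diagonalizes the Hessian, makes one optimal step along each eigenvector, and repeats. McCormick proves a second order convergence theorem for it and gives no rate. He closes by observing that his theory isolates the parts of a convergence proof that do not depend on the linear algebra producing the directions. We ask whether the *order* of convergence depends on that linear algebra.

One would expect not. On a convex quadratic, a sweep through any conjugate basis is just the Newton step, which suggests order two in all cases. In fact, for analytic procedures near a nondegenerate minimizer, the order exceeds two and generically takes one of exactly $n$ values. The value is decided by how the *last* direction turns when the Hessian changes.

Section 2 describes the procedures and earlier work. Section 3 proves that the orders are achieved, and Section 4 that they are generically exact. Section 4 also shows that the lowest order has an asymptotic error constant when $n\le4$, and that this fails on an open set of starting points when $n\ge5$. Section 5 treats eigenvectors and Cholesky directions.

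## 2. Direction Procedures

Let $f$ be defined on an open set $H\subseteq\mathbb R^n$, $n\ge2$, and have a locally Lipschitz Hessian. Until Section 5, $\bar x$ is a stationary point at which $\bar G=\nabla^2f(\bar x)$ is positive definite.

A *direction procedure* is a real analytic map $G\mapsto E(G)=[e_1(G),\dots,e_n(G)]$ satisfying
$$E(G)^TG\,E(G)=I .$$
Its domain is a connected open set $U$ of symmetric positive definite matrices, and $\bar G\in U$. The scaling of the columns is only a convenience, since it does not affect optimal steps.

THE SWEEP:

Given $x$, put $G=\nabla^2f(x)$, $e_j=e_j(G)$ and $y_0=x$. For $j=1,\dots,n$, let
$$y_j=y_{j-1}+t_je_j$$
be the first local minimizer of $f$ from $y_{j-1}$ along the nonascent direction $\pm e_j$. The step may be zero. Put $x^+=y_n$.

The algorithm is $x_{k+1}=x_k^+$. The step size rule is McCormick's SSP I. A superscript $+$ marks quantities belonging to the sweep that starts at $x^+$, and a superscript $k$ those of the sweep that starts at $x_k$.

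For a symmetric matrix $S$ and $i<n$, let
$$\omega_i(G)[S]=e_i(G)^TG\,De_n(G)[S].$$
This is the coefficient of $e_i$ in the derivative of $e_n$. The *index* $r$ of the procedure is the least $i<n$ for which $\omega_i$ does not vanish identically on $U$. If there is none, put $r=n$. In that case $e_n(G)$ spans a fixed line.

Let $p=p(n,r)$ be the unique root greater than $2$ of
$$
\begin{aligned}
(p-2)(p^r+p^{r+1}+\dots+p^{n-1})&=1\qquad (r<n),\\
(p-2)(1+p+\dots+p^{n-2})&=1\qquad (r=n).
\end{aligned}\tag{1}
$$
Comparing the second factors gives $2<p(n,1)<\dots<p(n,n)\le3$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $n=2$ | $1+\sqrt2$ | $3$ | | |
| $n=3$ | 2.148 | 2.206 | 2.303 | |
| $n=4$ | 2.066 | 2.075 | 2.107 | 2.130 |

Define *weights* by $a_1=1$ and $a_{j+1}=pa_j-1$ for $j<n$. Then $a_{j+1}-a_j=(p-2)p^{j-1}$, so (1) gives
$$1=a_1<a_2<\dots<a_n\le2<p=a_1+a_2,\tag{2}$$
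$$pa_n=2+a_{r+1}\quad(r<n),\qquad a_n=2\quad(r=n).\tag{3}$$

The classical rate for conjugate direction methods is quadratic per $n$ steps. See [Cohen, 1972] and [McCormick and Ritter, 1974] for conjugate gradients, and [Stoer, 1977] for a general theory. We know of no better published rate for the sweep. Faster rates are known for methods that add special steps [Ritter, 1975] or revise their curvature information after every step [Ritter, 1980]. A recent method of the second kind, which uses generalized eigenvectors, is that of [Kumada, Marumo and Takeda, 2026]. In a sweep, all $n$ directions are fixed beforehand, without reference to the gradient.

No claim of efficiency is made here. The excess $p-2$ decays exponentially with $n$, and reusing a factorization gives higher orders more cheaply [Brent, 1973].

Two tools are borrowed. Orders of convergence are derived from coupled error inequalities in [Schmidt, 1981]. The limit function in Theorem 3 is a weighted form of the Green function of complex dynamics; see [Hubbard and Papadopol, 1994] and [Favre and Jonsson, 2007].

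## 3. Guaranteed Order of Convergence

For the sweep starting at $x$, write
$$u_j=-e_j^T\nabla f(x),\qquad w_j=-e_j^T\nabla f(x^+),\qquad \tau=\max_j|t_j|,\qquad m_j=\max_{l>j}|t_l| .$$
The reason for an order above two is that only the steps taken *after* the $j$th can spoil its optimality.

*Lemma 1.* For $x$ near $\bar x$ the sweep is well defined, $\tau$ lies between two positive multiples of $\|x-\bar x\|$, and $\|x^+-\bar x\|=O(\tau^2)$. These statements hold for any choice of conjugate basis. For a direction procedure of index $r$, moreover,
$$w_j=O(\tau m_j),\qquad t_j^+=w_j+O(\tau^2m_1)\qquad(j<n),\tag{4}$$
$$t_n^+=\sum_{i=r}^{n-1}\omega_i(G)[G^+-G]\,w_i+O(\tau^3m_1)\qquad\text{if }r<n,\tag{5}$$
$$u_n^+=0,\qquad t_n^+=O(\tau^2m_1^2)\qquad\text{if }r=n.\tag{6}$$

*Proof:* Near $\bar x$ the function is uniformly convex, and the lengths of the $e_j$ are bounded above and away from zero. Hence each step exists, satisfies $e_j^T\nabla f(y_j)=0$, and is $O(\|x-\bar x\|)$. Put
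$$I_{jl}=\int_0^{t_l}e_j^T\big[\nabla^2f(y_{l-1}+se_l)-G\big]e_l\,ds=O(\tau|t_l|).$$
By conjugacy, $e_j^T[\nabla f(y_l)-\nabla f(y_{l-1})]=\delta_{jl}t_l+I_{jl}$. Summing over $l\le j$, and separately over $l>j$, gives
$$t_j=u_j-\sum_{l\le j}I_{jl},\qquad w_j=-\sum_{l>j}I_{jl}.\tag{7}$$
Thus $t=u+O(\tau^2)$, $w_j=O(\tau m_j)$ for $j<n$, and $w_n=0$. The norms of $u$ and $w$ are comparable to $\|x-\bar x\|$ and $\|x^+-\bar x\|$ respectively, so the first assertions follow.

Now write $e_j^+=e_j+\sum_iR_{ji}e_i$, where $R_{ji}=e_i^TG(e_j^+-e_j)=O(\tau)$. Then
$$u_j^+=w_j+\sum_{i<n}R_{ji}w_i .$$
In particular $u^+=O(\tau m_1)$, and (7) at $x^+$ gives $t^+=u^++O(\tau^2m_1^2)$. This proves (4).

Taylor's theorem for $e_n(\cdot)$ gives $R_{ni}=\omega_i(G)[G^+-G]+O(\tau^2)$ for $i<n$. Since $\omega_i\equiv0$ for $i<r$, (5) follows. If $r=n$, then $e_n^+$ is parallel to $e_n$, so $u_n^+=0$ and (6) follows. Q.E.D.

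*Theorem 1.* Let the procedure have index $r$, and put $p=p(n,r)$. There is a constant $C$ such that, for every $x_0$ near $\bar x$,
$$\|x_k-\bar x\|\le\big(C\|x_0-\bar x\|\big)^{p^k/2}\qquad(k\ge0).$$
The limit
$$c(x_0)=-\lim_{k\to\infty}p^{-k}\log\|x_k-\bar x\|$$
exists in $(0,\infty]$. When it is finite,
$$-p^{-k}\log|t_j^k|\to a_j\,c(x_0)\qquad(j=1,\dots,n).\tag{8}$$

*Proof:* Let $N=N(t)=\max_j|t_j|^{1/a_j}$. For small $t$, (2) gives
$$\tau\le N\le\tau^{1/2},\qquad m_j\le N^{a_{j+1}},\qquad m_1\le N^{p-1}.$$
By (4), $t_j^+=O(\tau N^{a_{j+1}})$ for $j<n$. By (5) and (6), $t_n^+$ is $O(\tau N^{1+a_{r+1}})$ if $r<n$, and $O(\tau N^{2p-1})$ if $r=n$. In view of (3), all of these say that $t_j^+=O(\tau N^{pa_j-1})$. Since $a_j\le2$, there is $K\ge1$ such that, for $t\ne0$,
$$N(t^+)\le K(\tau/N)^{1/2}N^p\le KN^p.\tag{9}$$

Write $N_k=N(t^k)$, and enlarge $K$ so that $\|x_k-\bar x\|\le KN_k$. As $p>2$, (9) gives $KN_{k+1}\le(KN_k)^p$. Hence $KN_k\le(K^2\tau_0)^{p^k/2}$, which is the error bound. Also $-p^{-k}\log(KN_k)$ is positive and nondecreasing. Call its limit $c$.

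Case (i). $c=\infty$. Then $c(x_0)=\infty$, because $\|x_k-\bar x\|\le KN_k$. This case includes finite termination.

Case (ii). $c<\infty$. Then $N_{k+1}=N_k^{p+o(1)}$, and (9) forces $\tau_k=N_k^{1+o(1)}$. Thus $c(x_0)=c$. It remains to show that $|t_j^k|=N_k^{a_j+o(1)}$ for each $j$.

For $j=1$ this holds because $m_1^k\le N_k^{a_2}$. If it holds for some $j<n$, then by (4),
$$N_k^{1+a_{j+1}+o(1)}=|t_j^{k+1}|=O\big(N_km_j^k+N_k^{1+p}\big).$$
Since $a_{j+1}<p$, we get $m_j^k\ge N_k^{a_{j+1}+o(1)}$. For $l>j+1$ we have $|t_l^k|\le N_k^{a_l}$ with $a_l>a_{j+1}$. So for large $k$ the maximum $m_j^k$ is $|t_{j+1}^k|$, and the induction is complete. Q.E.D.

*Comment:* If $c(x_0)<\infty$, then $\log\|x_{k+1}-\bar x\|/\log\|x_k-\bar x\|\to p$. We then say that the run has *exact order* $p$.

## 4. Exact Order of Convergence

Now let $f\in C^3$. Put $\bar e_j=e_j(\bar G)$ and $T_{ijl}=D^3f(\bar x)[\bar e_i,\bar e_j,\bar e_l]$. Let $S_1$ be the derivative of $\nabla^2f$ at $\bar x$ in the direction $\bar e_1$, and set
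$$\kappa=\omega_r(\bar G)[S_1]\quad(r<n),\qquad\kappa=T_{11n}\quad(r=n).$$
The regularity condition needed is
$$\kappa\prod_{j=1}^{n-1}T_{1,j,j+1}\ne0.\tag{10}$$

This condition is generic. Its left side is an analytic function of the pair $(\bar G,D^3f(\bar x))$, which ranges over a connected set. Fix $\bar G$, chosen so that $\omega_r(\bar G)\neq0$ if $r<n$. Every symmetric matrix occurs as $S_1$ for some third derivative, so each factor in (10) is a nonzero linear form in $D^3f(\bar x)$. Therefore (10) fails only on a relatively closed set of pairs of measure zero.

By the implicit function theorem, $x\mapsto t$ is $C^1$, and it is analytic when $f$ is. By (7), its derivative at $\bar x$ is the invertible matrix $-E(\bar G)^T\bar G$. So $t$ may be used as a local coordinate for $x$.

*Theorem 2.* If $f\in C^3$ and (10) holds, then every neighborhood of $\bar x$ contains a nonempty open set of starting points whose runs have exact order $p(n,r)$.

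*Proof:* For $t$ with no zero component, put
$$b_j=-\log|t_j|,\qquad b_{n+1}=b_1+b_2,\qquad\gamma_j=b_{j+1}-b_j\qquad(j=1,\dots,n).$$
The map $(b_1,\dots,b_n)\mapsto\gamma$ is a linear isomorphism, since $b_1=\gamma_2+\dots+\gamma_n$. In this proof $o(\cdot)$ refers to $\min_j\gamma_j\to\infty$. In that limit
$$t\to0,\qquad t_{j+1}=o(t_j),\qquad t_1t_2=o(t_n).$$

On the segment from $y_j$ to $y_{j+1}$, with $j\ge1$, the Hessian is $G+t_1(S_1+o(1))$. The terms with $l>j+1$ in (7) are $o(t_1t_{j+1})$. Hence $w_j=-(T_{1,j,j+1}+o(1))t_1t_{j+1}$. The remainder in (4) is $o(t_1t_n)$, so
$$t_j^+=-(T_{1,j,j+1}+o(1))\,t_1t_{j+1}\qquad(j<n).\tag{11}$$
The last step requires two cases.

Case (i). $r<n$. In (5), the terms with $i>r$ and the remainder are $o(t_1^2t_{r+1})$. Hence
$$t_n^+=-(\kappa T_{1,r,r+1}+o(1))\,t_1^2t_{r+1}.$$

Case (ii). $r=n$. By (6) and (7), $t_n^+=-\sum_lI_{nl}^+$. Here $I_{n1}^+=(\tfrac12T_{11n}+o(1))(t_1^+)^2$. By (6) and (11), $t_l^+=o(t_1^+)$ for $l\ge2$, so the other terms are $o((t_1^+)^2)$. Hence
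$$t_n^+=-(\tfrac12\kappa T_{112}^2+o(1))\,t_1^2t_2^2 .$$

By (10), none of the leading coefficients vanishes. Taking logarithms gives
$$b^+=Bb+h+o(1).\tag{12}$$
Here $h$ is a constant vector and $(Bb)_j=b_1+b_{j+1}$ for $j<n$. The last component $(Bb)_n$ is $2b_1+b_{r+1}$ in Case (i) and $2b_1+2b_2$ in Case (ii). The definition of the weights and (3) give $Ba=pa$.

Let $A$ represent $B$ in the coordinates $\gamma$. Subtraction gives $(A\gamma)_j=\gamma_{j+1}$ for $j\le n-2$, and
$$
\begin{aligned}
\text{Case (i):}\quad&(A\gamma)_{n-1}=\gamma_n+\sum_{i=2}^r\gamma_i,&&(A\gamma)_n=\gamma_1+\gamma_2+\sum_{i=r+1}^n\gamma_i;\\
\text{Case (ii):}\quad&(A\gamma)_{n-1}=\gamma_n+\sum_{i=1}^n\gamma_i,&&(A\gamma)_n=(A\gamma)_1 .
\end{aligned}
$$
Thus $A$ has nonnegative entries. Let $\alpha$ be the vector $\gamma$ corresponding to $b=a$. Its components are positive by (2), and $A\alpha=p\alpha$.

By (12), for $M$ large enough, $\gamma\ge M\alpha$ implies $|\gamma^+-A\gamma|\le M\alpha$ componentwise. Therefore
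$$M\alpha\le\gamma\le L\alpha\quad\Longrightarrow\quad M\alpha\le(p-1)M\alpha\le\gamma^+\le(pL+M)\alpha .$$
So a run starting in the open set $\Gamma=\{\gamma>M\alpha\}$ remains there and has $\gamma^k=O(p^k)$. Then $b_1^k=O(p^k)$, and $c(x_0)<\infty$. The set $\Gamma$ meets every neighborhood of $\bar x$. Q.E.D.

The set $\Gamma$ is a thin cusp. For analytic $f$ it nevertheless determines the order almost everywhere.

*Theorem 3.* If $f$ is real analytic near $\bar x$ and (10) holds, then for Lebesgue almost every $x_0$ near $\bar x$ the run has exact order $p(n,r)$ and satisfies (8).

*Proof:* The map $\Phi:t\mapsto t^+$ is analytic. Write its $j$th component as $\Phi_j(t)=\sum_\nu\phi_{j\nu}t^\nu$.

Every monomial that occurs has weight $a\cdot\nu\ge pa_j$. Otherwise the monomials of least weight form a nonzero polynomial, which is nonzero at some real $\xi$. The substitution $t_i=\varepsilon^{a_i}\xi_i$ with $\varepsilon\downarrow0$ then contradicts (9).

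Choose $\rho>0$ so that the series converge absolutely when $|t_i|=\rho^{a_i}$. For *complex* $t$ with $N(t)\le\rho$ we obtain
$$|\Phi_j(t)|\le(N(t)/\rho)^{pa_j}\sum_\nu|\phi_{j\nu}|\rho^{a\cdot\nu}.$$
After enlarging $K$, therefore, $KN(\Phi(t))\le(KN(t))^p$ on the polydisc $D=\{t\in\mathbb C^n:KN(t)<1\}$. In particular $\Phi(D)\subseteq D$. With $\Phi^k$ the $k$th iterate, put
$$g_k(t)=p^{-k}\log\big(KN(\Phi^k(t))\big).$$
Up to an additive constant, $g_k$ is a maximum of positive multiples of logarithms of moduli of holomorphic functions. So it is plurisubharmonic or identically $-\infty$. The sequence is nonincreasing, so the same alternative holds for its limit $g$. At real points $g=-c$, and Theorem 2 shows that $g\not\equiv-\infty$.

It remains to recall why such a function is finite almost everywhere on $D\cap\mathbb R^n$. In one variable, a subharmonic function on a disc that is not identically $-\infty$ takes that value only on a polar set, and a polar subset of the real line has length zero [Ransford, 1995, Sections 3.5 and 5.3].

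In $n$ variables, suppose that $g=-\infty$ on a real set of positive measure. By Fubini's theorem and the one-variable fact, $g(\cdot,t_2,\dots,t_n)\equiv-\infty$ for a set of real $(t_2,\dots,t_n)$ of positive measure. Fixing any complex $t_1$ and using induction on the number of variables gives $g\equiv-\infty$, a contradiction. Q.E.D.

Exact order is a statement about logarithms. Whether there is also an asymptotic error constant depends on the dimension.

*Theorem 4.* Let $r=1$ and $f\in C^3$, and assume (10). Put $\Lambda_k=\|x_{k+1}-\bar x\|/\|x_k-\bar x\|^p$.

(a) If $n\le4$, there is $\Lambda\in(0,\infty)$ such that $\Lambda_k\to\Lambda$ on every run with $c(x_0)<\infty$.

(b) If $n\ge5$, every neighborhood of $\bar x$ contains a nonempty open set of starting points with $c(x_0)<\infty$ and $\sup_k\Lambda_k=\infty$.

*Proof:* When $c(x_0)<\infty$, (8) and (2) give $\min_j\gamma_j^k\to\infty$, so (12) applies. Put $\beta_k=b_1^k$, and let $\simeq$ denote equality up to $o(1)$ and a constant independent of the run. The first $n-1$ rows of (12) give, by induction on $j$,
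$$b_j^k\simeq\beta_{k+j-1}-(\beta_{k+j-2}+\dots+\beta_k).\tag{13}$$
The first and last rows give $b_n^{k+1}\simeq\beta_k+\beta_{k+1}$. With $\sigma$ the shift in $k$, it follows that $P(\sigma)\beta_k\simeq0$, where
$$P(z)=(z-2)(z+\dots+z^{n-1})-1=(z-p)Q(z),$$
$$Q(z)=a_1z^{n-1}+a_2z^{n-2}+\dots+a_{n-1}z+1/p .$$
The factorization uses $a_n=1+1/p$, which is (3) for $r=1$.

Thus $q_k=\beta_{k+1}-p\beta_k$ satisfies $Q(\sigma)q_k\simeq0$. Also $\|x_k-\bar x\|/|t_1^k|\to\|\bar e_1\|$, so $\log\Lambda_k\simeq-q_k$.

Case (i). $n\le4$. It suffices to show that the zeros of $Q$ lie in the open unit disc, since $q_k$ then converges to a limit independent of the run.

For $n=2$ the zero is $-1/p$. For $n=3$ we have $p<13/6$, so $(p-1)^2<4/p$ and the zeros are conjugate, with modulus $p^{-1/2}$. For $n=4$ we have $p<2.1$ and $P(-1)>0>P(-\frac12)$, so there is a zero $\xi\in(-1,-\frac12)$. The other two zeros have product $1/(p|\xi|)\in(\frac13,1)$ and sum $1-p-\xi\in(-0.6,0)$. They are therefore conjugate, with modulus less than one.

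Case (ii). $n\ge5$. We first show that $Q$ has a zero $\zeta$ with $|\zeta|>1$. If it has none, then
$$F(z)=\frac{Q(z)}{z^{n-1}Q(1/z)}=F_0+F_1z+F_2z^2+\cdots$$
is a finite Blaschke product with real coefficients and $F_0=1/p$. The Schwarz–Pick inequality at $0$, applied to the Schur transform $(F-F_0)/(z(1-F_0F))$, gives
$$F_2(1-F_0^2)+F_0F_1^2\le(1-F_0^2)^2-F_1^2.\tag{14}$$
Put $\eta=1/p$. Then $a_{n-1}=2\eta+\eta^2$ and $a_{n-2}=\eta+2\eta^2+\eta^3$, while $a_2=p-1$ and $a_3=p^2-p-1$. Division gives
$$F_0=\eta,\qquad F_1=\eta^2+3\eta-1,\qquad F_2=\eta^3+3\eta^2+4\eta-3 .$$
By (1), $p-2<1/30$, so $0.49<\eta<0.5$. Hence $F_1>0.71$, $F_2>-0.21$ and $0<1-F_0^2<0.76$. The left side of (14) exceeds $0.087$ and the right side is below $0.074$, a contradiction.

Write $Q=(z-\zeta)Q_1$ and $s_k=Q_1(\sigma)q_k$. For runs starting in $\Gamma$, the errors in (12) are uniformly bounded. So $|s_{k+1}-\zeta s_k|\le C'$, with $C'$ independent of $k$ and of the run. If $|s_0|>C'/(|\zeta|-1)$, then $|s_k|\to\infty$.

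Now $s_0$ is a nontrivial linear combination of $\beta_0,\dots,\beta_{n-1}$. The system (13) is triangular, so $s_0$ is a nonzero linear form in $\gamma^0$ plus a bounded term. The condition on $s_0$ therefore holds on open subsets of $\Gamma$ arbitrarily near $\bar x$. On these sets $q_k$ is unbounded.

Finally, $Q$ has positive coefficients and $Q(\sigma)q_k$ is bounded, so a lower bound on $q_k$ would imply an upper bound. Hence $\inf_kq_k=-\infty$ and $\sup_k\Lambda_k=\infty$. Q.E.D.

## 5. Applications

Consider first McCormick's method, with the eigenvectors taken in a fixed sequence according to the ranks of their eigenvalues. Away from $\bar x$ the Hessian may be indefinite, and orthonormal eigenvectors are used. We assume that each SSP I step exists and is reached before the ray leaves $H$.

*Theorem 5.* Let $f$ have a locally Lipschitz Hessian. Suppose that a run of this method has a point of accumulation $\bar x\in H$ at which the Hessian is positive definite. Then $\bar x$ is stationary, and the whole sequence converges to it at least quadratically. If the eigenvalues at $\bar x$ are distinct, the method is locally a direction procedure of index $1$. Theorems 1–4 then apply, under their smoothness assumptions, with $p=p(n,1)$, and (10) reads
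$$T_{11n}\prod_{j=1}^{n-1}T_{1,j,j+1}\ne0 .$$

*Proof:* Choose $\mu,\delta>0$ with $\nabla^2f\succeq\mu I$ within distance $2\delta$ of $\bar x$. The function is nonincreasing along a ray up to its first local minimizer. So a step of length $s$ from a point within $\delta$ of $\bar x$ lowers $f$ by at least $\frac\mu2\min(s,\delta)^2$.

The values $f(x_k)$ decrease to $f(\bar x)$, so these reductions tend to zero. Along a subsequence converging to $\bar x$, the $n$ steps therefore tend to zero, one after another. Each direction is orthogonal to the gradient at the end of its step, and the directions are orthonormal. Hence $\nabla f(\bar x)=0$. The first part of Lemma 1 now gives quadratic convergence of the whole sequence.

Near a matrix with distinct eigenvalues, the eigenvalues $\lambda_j$ and the scaled eigenvectors $e_j$ can be chosen analytically. Differentiating $Ge_n=\lambda_ne_n$ and multiplying by $e_i^T$ gives
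$$\omega_i(G)[S]=\frac{\lambda_i}{\lambda_n-\lambda_i}\,e_i^TSe_n .$$
So $r=1$ and $\kappa=\lambda_1T_{11n}/(\lambda_n-\lambda_1)$. Q.E.D.

*Comment:* With a repeated eigenvalue, the order can be exactly two on an open set. Identify $\mathbb R^2$ with $\mathbb C$, let $f(z)=\frac12|z|^2+\frac16\operatorname{Re}z^3$, and take the smaller eigenvalue first. Let $z=\rho e^{i\theta}$ and $\varphi=3\theta/2$. Up to factors $1+O(\rho)$, the directions are $ie^{-i\theta/2}$ and $e^{-i\theta/2}$, and
$$t=-\rho(\sin\varphi,\cos\varphi)+O(\rho^2).$$
In these directions the two mixed third derivatives are $-\cos\varphi$ and $\sin\varphi$. So (7) gives
$$z^+=-\tfrac12\rho^2\sin\varphi\cos^2\varphi\cdot ie^{-i\theta/2}+O(\rho^3).$$
Suppose that $\arg z^3\in[\pi/6,\pi/2]$. By the threefold symmetry of $f$ we may take $\varphi\in[\pi/12,\pi/4]$. Then $\arg(z^+)^3=\pi/2-\varphi+O(\rho)$, which lies in $[\pi/6,\pi/2]$ again for small $\rho$. Thus $|z_{k+1}|/|z_k|^2$ stays between two positive constants.

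Consider next the factorization $G=LL^T$, with $L$ lower triangular and of positive diagonal. The *Cholesky directions* are the columns $v_1,\dots,v_n$ of $V=L^{-T}$. Any fixed arrangement of them is a direction procedure on all positive definite matrices, so no assumption about eigenvalues is needed.

*Theorem 6.* The arrangement $v_1,\dots,v_n$ has index $1$, and the arrangement $v_n,\dots,v_1$ has index $n$. For $r<n$, any arrangement with $v_1$ in position $r$ and $v_2$ last has index $r$.

*Proof:* Since $V$ is upper triangular, $DV[S]=VX$ with $X$ upper triangular. Differentiating $V^TGV=I$ gives $X+X^T=-V^TSV$. The coefficient of $v_i$ in $Dv_m[S]$ is therefore $-v_i^TSv_m$ for $i<m$, and zero for $i>m$.

Suppose that $v_m$ is last. If $m>1$, the index is the earliest position occupied by one of $v_1,\dots,v_{m-1}$. If $m=1$, the index is $n$. All three assertions follow. Q.E.D.

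By Theorems 3 and 6, the generic orders of direction procedures are precisely $p(n,1),\dots,p(n,n)$. The eigenvector reduction attains the smallest. No direction procedure has a higher generic order than the Cholesky directions taken in reverse.
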